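# Near-Optimal Local Search for Truncated Commute Time Neighbors in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the query problem of Sarkar, Moore and Prakash (2008): find the $k$ nearest neighbors of a node in $T$-truncated commute time, within a radius $R\le 2T$. Their algorithm has an additive error proportional to $T$ and no proven running time. We give a randomized algorithm whose only error is a factor $1+\epsilon$. Given unit-time access to random walk steps and to entries of in-neighbor lists, it answers every query on every weighted directed graph in time $\tilde O(T\epsilon^{-2}(1+\rho^2k\Delta))$. Here $\Delta$ is the maximum in-degree and $\rho=\max(R/T-1,0)$. The number of nodes does not appear, even in the logarithms. For $R\le T$, neither do $k$ and $\Delta$.

We prove a lower bound for directed graphs that matches up to a logarithmic factor. It requires $\Delta\ge3$, $R\ge16$, small $\epsilon$ and failure probability, $T$ at least logarithmic in the other parameters, and $\rho$ either zero or at least a constant times $\max(\epsilon,\log(2k)/T)$. We also remove the number of nodes from the earlier sampling bound and find the exact form of the earlier locality bound for hitting times.

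## 1. Introduction

Recommendation, link prediction and keyword search often reduce to finding the nodes of a large graph that are closest to a given node. The truncated commute time (Sarkar & Moore, 2007) measures closeness by the expected length of a random round trip, with each leg cut off after $T$ steps. Algorithms for it are of two kinds.

**Global computation:** Dynamic programming gives all hitting times *to* one node in $O(T|E|)$ time. GRANCH (Sarkar & Moore, 2007) finds commute time neighbors by storing a neighborhood for every node. Both have costs that grow with the graph.

**Search at query time:** Sarkar, Moore and Prakash (2008), henceforth SMP, sample walks from the query and bound the return times inside a growing neighborhood. They use $O(\epsilon^{-2}\log(n/\delta))$ walks on an $n$-node graph, where $\delta$ is the failure probability. Their answer has a multiplicative slack and also an additive error $2\epsilon T$, which can exceed the distances being ranked.

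SMP do not bound the running time. They show instead that, for constant $T$ and a radius bounded away from $2T$, all but $O(\sqrt n)$ queries have $O(\sqrt n)$ neighbors within the radius. We know of no later algorithm for this problem with a proven running time independent of $n$.

Our contributions are as follows.

1. We answer every query with purely multiplicative error. In the access model of section 2, the time is
$$O\Big(\frac{T}{\epsilon^2}\,(1+\rho^2k\Delta)\log\frac{k\Delta T}{\epsilon\delta}\Big).$$
For $R\le T$ it is $O(T\epsilon^{-2}\log(T/\epsilon\delta))$, whatever $k$ and the degrees are (Theorem 3.6).
2. For the parameter range given in the abstract, every algorithm needs $\Omega(T\epsilon^{-2}(1+\rho^2k\Delta)\log(1/\delta))$ probes on some directed graph (Theorem 5.1). In that range our algorithm is optimal up to a constant factor once $\delta\le\epsilon/(k\Delta T)$.
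3. We replace $n$ by $T$ in the sampling bound of SMP (Theorem 3.1), and determine exactly how many nodes can lie within a given hitting time from a query (Theorem 4.1).

Section 2 defines the problem and section 3 gives the algorithm. Section 4 treats locality, section 5 the lower bounds, and section 6 related work. The longer proofs are in the appendix. The paper is theoretical, and we have not optimized constants.

## 2. Background

Let $G=(V,E)$ be a weighted directed graph on $n$ nodes, each with at least one outgoing edge. Self-loops are allowed. A random walk $(X_t)$ leaves each node along an edge chosen in proportion to its weight. Let $\tau_j=\min\{t\ge0:X_t=j\}$. We write $x_+=\max(x,0)$, and logarithms are natural unless a base is shown.

**Access model:** In unit time an algorithm may draw one step of the walk from a given node, or read one entry of a node's in-neighbor list. Adjacency arrays support this, together with an alias table at each node if the graph is weighted. Arithmetic and dictionary operations also take unit time. No proximity information is precomputed.

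### 2.1. Truncated Hitting Time

Fix an integer $T\ge2$ and a query node $q$. The truncated hitting and commute times are
$$h(i,j)=\mathbb E_i\min(\tau_j,T),\qquad c(j)=h(q,j)+h(j,q).$$
For $j\ne q$ put $a_j=1-h(q,j)/T$. Then $a_j\le \Pr_q(\tau_j<T)$.

A walk from $q$ first visits distinct nodes at distinct times. Hence every walk satisfies $\sum_{j\ne q}(T-\tau_j)_+\le T(T-1)/2$, and taking expectations gives
$$\sum_{j\ne q}a_j\le\frac{T-1}{2}.\tag{1}$$

### 2.2. Nearest Neighbor Queries

A query consists of $q$, an integer $k\ge1$ and a radius $0<R\le2T$. The radius is called $2T'$ by SMP. Put $\rho=(R/T-1)_+$.

An **$\epsilon$-answer** is a list $v_1,\dots,v_m$ of $m\le k$ distinct nodes other than $q$, with estimates $\hat c(v_i)$, such that:

- **(A1)** $|\hat c(v_i)-c(v_i)|\le\epsilon\,c(v_i)$ for all $i$.
- **(A2)** $c(v_i)\le(1+\epsilon)c(u)$ for all $i$ and all $u\notin\{q,v_1,\dots,v_i\}$.
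- **(A3)** If $m<k$, then $c(u)\ge R/(1+\epsilon)$ for every unlisted $u\ne q$.

Let $c_{(i)}$ be the $i$-th smallest commute time from $q$ to another node. By (A2), $c(v_i)\le(1+\epsilon)c_{(i)}$ at every rank. If $(1+\epsilon)c_{(k)}<\min(R,c_{(k+1)})$, the list is exactly the set of $k$ nearest neighbors.

The case $R=2T$ is the unrestricted problem. Since $c\le2T$, a short list can then be padded with arbitrary nodes without violating (A2).

## 3. Local Search Algorithm

Walks from $q$ may reach on the order of $T/\epsilon$ relevant nodes, and we cannot afford separate return walks for each. We therefore reuse the walks from $q$: once a walk reaches $j$, its remainder is a walk from $j$.

The difficulty is that a node with small $a_j$ may receive few samples. We overcome it with a backward search that has at most $k$ nodes in its interior. Using its boundary, we build a return time estimator whose variance is $O(T^2a_j)$ for every node that competes for the top $k$. The small variance makes up for the small number of samples.

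For $\epsilon,\delta\in(0,1)$ put
$$\theta=\epsilon/100,\qquad \Lambda=\log\frac{T}{\theta\delta}.$$
Each stage below uses fresh random walks.

### 3.1. Sampling Scheme

As in SMP, run $M$ walks of length $T$ from $q$, and let $\hat h(q,j)$ be the average of $\min(\tau_j,T)$. It equals $T$ for nodes that were never visited.

**Theorem 3.1** *Let $\epsilon,\delta\in(0,1)$. If $M\ge4\epsilon^{-2}\log(T/\delta)$, then with probability at least $1-\delta$ every node $j$ satisfies $|\hat h(q,j)-h(q,j)|<\epsilon T$.*

The corresponding bound of SMP is $\frac1{2\epsilon^2}\log(2n/\delta)$. The number of nodes also disappears from their top-$k$ bound. If the $k$-th and $(k+1)$-th hitting times from $q$ differ by $\alpha>0$, then $16T^2\alpha^{-2}\log(T/\delta)$ walks identify the first $k$.

Our algorithm takes $M=\lceil4\Lambda/\theta^2\rceil$. Then all errors are below $\theta T$, except with probability $Te^{-\Lambda}$. It forms the sets
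$$J=\{j\ne q:\hat h(q,j)\le(1-2\theta)T\},\qquad J_0=\{j\ne q:\hat h(q,j)\le T/2\}\subseteq J.$$
Inequality (1) also holds for the empirical values, so $|J|\le T/(4\theta)$ and $|J_0|\le T$ always. When all errors are below $\theta T$, every $j\ne q$ satisfies
$$\begin{aligned}
j\in J&\Rightarrow a_j\ge\theta, & j\notin J&\Rightarrow h(q,j)\ge(1-3\theta)T,\\
j\in J_0&\Rightarrow a_j\ge1/3, & j\notin J_0&\Rightarrow h(q,j)\ge T/3.
\end{aligned}\tag{2}$$

### 3.2. Relative Error for Close Nodes

Outside $J_0$, an additive error $O(\theta T)$ is also a relative error $O(\theta)$. Inside $J_0$ commute times can be much smaller than $T$, so we need a different estimator.

An *excursion* starts at $q$ and ends when it returns to $q$ or has made $2T$ steps. Concatenate independent excursions, and keep the first $B=\lceil128T\Lambda/\theta^2\rceil$ steps.

For each $j\in J_0$, divide this one trajectory into consecutive *rounds*. A round starts at the beginning of an excursion. Let $U$ be the number of steps from its start to the first visit to $j$, capped at $T$. The round ends with the excursion that contains its $U$-th step. If $U<T$, call the round *successful*, and let $W$ be the number of steps remaining in that excursion, capped at $T$.

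Define $\hat c(j)$ as the average of $U$ over completed rounds plus the average of $W$ over completed successful rounds. Here and below, an empty average is $T$.

**Lemma 3.2** *These estimates can be computed in $O(B)$ total time. If (2) holds, then with probability at least $1-8Te^{-\Lambda}$ every $j\in J_0$ satisfies $|\hat c(j)-c(j)|\le2\theta c(j)$.*

### 3.3. Expanding Neighborhood

Set $\rho_0=0$ if $\rho\le\theta$, and $\rho_0=\min(\rho,1-2\theta)$ otherwise. Put $R_0=(1+\rho_0)T$, so that $R\le R_0+2\theta T$. For $0\le s<T$ define
$$g(r,s)=\mathbb E_r\min(s+\tau_q,T)\ \ge\ g(r,0)=h(r,q).$$

Suppose first that $\rho_0>0$, so that $\theta\le\rho_0\le\rho$. The search *tests* nodes one at a time. To test the $m$-th node $r$, start
$$N_m=\lceil32\rho_0(\Lambda+2\log m)/\theta^2\rceil$$
walks from $r$, each stopped at $q$ or after $T$ steps. As soon as their total length exceeds $4\rho_0TN_m$, abandon the test and call $r$ **far**. If this does not happen, call $r$ **near**. In that case tabulate the empirical averages $\hat g(r,s)$ for all $s$, and put $\hat h(r,q)=\hat g(r,0)$.

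**Lemma 3.3** *The $m$-th test takes $O(\rho_0^2T\theta^{-2}(\Lambda+\log m))$ time. With probability at least $1-4Te^{-\Lambda}$, every near node satisfies $|\hat g(r,s)-g(r,s)|\le\theta T$ for all $s$, and every far node satisfies $h(r,q)\ge3\rho_0T$.*

The search maintains a set $K$, initially $\{q\}$. Its boundary $\Gamma$ consists of the nodes outside $K$ that have an edge into $K$. Repeat:

1. Test every untested node of $\Gamma$.
2. Stop if $|K|=k$, or if no near node of $\Gamma$ has $\hat h(r,q)\le\rho_0T$.
3. Move the near node of $\Gamma$ with the smallest $\hat h(r,q)$ into $K$.

If $\rho_0=0$ there is no search. We take $K=\{q\}$ and regard all of $\Gamma$ as far, without reading it. The conclusions of Lemma 3.3 then hold trivially.

For the analysis only, use the final boundary to define
$$H=\min\Big(\rho_0T,\ \min_{r\in\Gamma}h(r,q)\Big),\qquad L=T+H.$$
A minimum over the empty set is $\infty$.

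**Lemma 3.4** *Suppose the conclusions of Lemma 3.3 hold. Then every $u\notin K$ has $h(u,q)\ge H$. Moreover, either $H\ge(\rho_0-\theta)T$, or at least $k$ near nodes $v$ have $h(v,q)\le H+2\theta T$.*

### 3.4. Bounds on the Remaining Return Times

Let $J_1$ consist of the nodes of $J\setminus J_0$ that are not near. These lie outside $K$. Run $N=\lceil32\Lambda/\theta^2\rceil$ walks of length $2T$ from $q$.

Each walk that first visits $j\in J_1$ before time $T$ gives one record for $j$. Starting from that visit, let $s\ge0$ be the number of steps until the walk is first in $\Gamma$.

- If $s<T$ and the node $r$ reached is near, record $\hat g(r,s)$.
- Otherwise record the number of steps from that visit until the walk reaches $q$, capped at $T$.

Let $\hat h(j,q)$ be the average record. A forward and a backward pass through each walk produce all its records, so this stage takes $O(NT)$ time.

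**Lemma 3.5** *Condition on earlier stages for which (2) and the conclusions of Lemma 3.3 hold. With probability at least $1-3|J|e^{-\Lambda}$, every $j\in J_1$ satisfies*
$$|\hat h(j,q)-h(j,q)|\le2\theta T+\tfrac12(c(j)-L)_+ .$$

Thus nodes with $c(j)\le L$ are estimated accurately. Nodes well beyond $L$ may be estimated poorly, but their estimates stay well beyond $L$.

#### 3.4.1. Ranking

The *candidates* are the nodes of $J$ and the near nodes. Those in $J_0$ keep their estimates from section 3.2. For the others put $\hat c(j)=\hat h(q,j)+\hat h(j,q)$.

Sort the candidates with $\hat c(j)\le R_0$ by their estimates. Return the first $k$, or all of them if there are fewer.

### 3.5. The Algorithm at a Glance

The algorithm samples outgoing hitting times, refines the close nodes, searches backward, estimates the remaining return times, and ranks. Let $D$ be the number of in-neighbor list entries that it reads.

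**Theorem 3.6 (Main theorem)** *For every weighted directed graph, every query $(q,k,R)$ and all $\epsilon,\delta\in(0,1)$, the algorithm returns an $\epsilon$-answer with probability at least $1-\delta$. In the access model of section 2 it always halts in time*
$$O\Big(\frac{T}{\epsilon^2}\,(1+\rho^2D)\,\log\frac{T(1+D)}{\epsilon\delta}\Big).$$
*Here $D\le k\Delta$, where $\Delta$ is the maximum in-degree, and $D=0$ if $R\le T$.*

The algorithm does not need to know $n$ or $\Delta$.

## 4. Locality Properties

Theorem 4.1 of SMP bounds the number of nodes within hitting time $T'$ from a node by $T^2/(T-T')$. We determine the exact maximum.

**Theorem 4.1** *Let $1\le T'<T$. Over all weighted directed graphs, the largest possible number of nodes $j\ne q$ with $h(q,j)\le T'$ is*
$$\lfloor2T'-1\rfloor\quad\text{if }T'\le\tfrac{T+1}2,\qquad\qquad\Big\lfloor\frac{T(T-1)}{2(T-T')}\Big\rfloor\quad\text{if }T'\ge\tfrac{T+1}2 .$$

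To prove this, take any $m$ nodes other than $q$. Their finite first visit times are distinct positive integers. So the average of $h(q,j)$ over them is at least
$$F(m)=\frac1m\sum_{t=1}^m\min(t,T).$$
Conversely, join $q$ by equal-weight edges to all nodes of a directed $m$-cycle. Each $\tau_j$ is then uniform on $\{1,\dots,m\}$, and every cycle node has $h(q,j)=F(m)$.

The maximum is therefore the largest $m$ with $F(m)\le T'$. The function $F$ is increasing. It equals $(m+1)/2$ for $m\le T$ and $T-T(T-1)/(2m)$ for $m\ge T$, which gives the formula. ∎

This explains why the radius $T$ is special. For $R\le T$, the inequality $c(j)\le R$ implies $h(q,j)\le T-1$. So *every* query has at most $T(T-1)/2$ neighbors within commute time $R$. At $R=T+1$, the center of an undirected star has all $n-1$ other nodes as neighbors.

Locality also lets us replace the maximum degree by the average degree for most queries.

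**Corollary 4.2** *Let $d=|E|/n$ and $\beta\in(0,1)$. For all but a fraction $\beta$ of the query nodes, and for any $k$ and $R$, with probability at least $1-\delta$ the algorithm is correct and $D\le d(1+50T/\epsilon)/\beta$.*

Indeed, $D$ is at most the total in-degree of $K$. On the success event of Theorem 3.6, each $v\in K$ has $h(v,q)\le(\rho_0+\theta)T\le(1-\theta)T$. Apply (1) with $v$ as the source. It shows that a fixed $v$ satisfies this inequality for at most $1+T/(2\theta)$ nodes $q$, counting $q=v$. Hence the total in-degree of $\{v:h(v,q)\le(1-\theta)T\}$, averaged over $q$, is at most $d(1+50T/\epsilon)$. Markov's inequality completes the proof. ∎

## 5. Lower Bounds

We now give the algorithm more power. It knows the node set, and one *probe* of any node reveals both of its adjacency lists, with weights. A probe can simulate either graph operation of section 2.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Suppose*
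$$k\ge1,\quad\Delta\ge3,\quad\epsilon\le1/C,\quad\delta\le1/16,\quad16\le R\le2T,\quad T\ge C\log\big(\epsilon^{-1}\log(k\Delta/\delta)\big).$$
*Consider an algorithm that returns an $\epsilon$-answer with probability at least $1-\delta$ on all weighted directed graphs of out-degree at most $2$ and in-degree at most $\Delta$.*

*(a) On some such graph and query node, it makes $\Omega(T\epsilon^{-2}\log(1/\delta))$ probes in expectation.*

*(b) If also $\rho\ge C\max(\epsilon,\log(2k)/T)$, then on some such graph and query node it makes $\Omega(\rho^2k\Delta\,T\epsilon^{-2}\log(1/\delta))$ probes in expectation. For $R=2T$ this graph is unweighted.*

Part (a) uses the requirement that commute times be estimated. Part (b) uses only (A2) and (A3), so it applies to ranking alone.

The graph in (b) has $\Theta(k\Delta)$ nodes competing for one place in the answer. Separating one of them from the others takes about $(\rho/\epsilon)^2$ observations. Each observation is hidden as a parity of $\Theta(T)$ bits.

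## 6. Related Work

The closest work is SMP, from which we keep the outgoing estimator and the plan of combining it with a neighborhood of the query. Bounding return times by their minimum over a boundary goes back to Sarkar and Moore (2007). Wu et al. (2014) use the same "no local optimum" property for exact top-$k$ search, with bounds that converge as more nodes are visited. Lang and Henderson (2013) approximate all truncated hitting times from a node in $O(T|E|)$ time, using an independence assumption.

Stopping a forward walk at a boundary and substituting a value computed there is the idea behind FAST-PPR (Lofgren et al., 2014), which estimates one personalized PageRank value. Our boundary is selected by rank and serves all candidates at once. The new ingredient is the variance bound (5), which ties the variance for a node to its visit probability and its distance from the cutoff $L$. Averaging over targets, as in Corollary 4.2, appears in Lofgren and Goel (2013).

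Recent local algorithms address other quantities. Bertram et al. (2025) give bounds, tight up to logarithms, for PageRank estimation in directed graphs with constant restart probability. Cui et al. (2026) treat single-pair PageRank and effective resistance in undirected graphs. Haris et al. (2025) estimate one untruncated hitting time, at a cost that depends on the mixing time and stationary probabilities. Yang et al. (2026) give size-independent bounds for the endpoint distribution of a walk. These results do not give top-$k$ search in truncated commute time.

Theorem 3.1 is an instance of the local Glivenko–Cantelli phenomenon (Cohen & Kontorovich, 2023; Blanchard & Voráček, 2024), combined with (1). We include a direct proof with an explicit constant. Section 3.2 draws on regenerative simulation (Crane & Iglehart, 1975) and on stopping rules for relative error (Dagum et al., 2000). Our lower bound combines the standard device of hiding a bit in a parity with the change-of-measure argument for best-arm identification (Mannor & Tsitsiklis, 2004; Kaufmann et al., 2016).

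## 7. Conclusion

Truncated commute time neighbors can be found with multiplicative error in time that does not depend on the number of nodes. Up to radius $T$, forward walks suffice. Beyond it, the extra worst-case cost in directed graphs is $\rho^2k\Delta T/\epsilon^2$, up to a logarithmic factor and under the conditions of Theorem 5.1. We have not settled the narrow range of radii just above $T$ that those conditions exclude. It also remains open whether undirected graphs allow faster search.

## Appendix

We use the following form of Bernstein's inequality.

**Fact A.** *Let $Z_1,Z_2,\ldots$ be i.i.d. in $[0,b]$, with mean $\mu$ and variance at most $\sigma^2$. One may always take $\sigma^2=b\mu$. For any $\nu,\Lambda>0$, with probability at least $1-2e^{-\Lambda}$, all integers $m\ge\nu$ satisfy*
$$\Big|\frac1m\sum_{i\le m}Z_i-\mu\Big|\le\sqrt{2\sigma^2\Lambda/\nu}+b\Lambda/\nu .$$

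For $m=\lceil\nu\rceil$ this follows from the usual moment generating function bound (Boucheron et al., 2013, Theorem 2.10). Sample means form a reversed martingale, so Doob's maximal inequality extends the same bound to all larger $m$ simultaneously.

**Proof of Theorem 3.1:** Fix $j\ne q$. Let $S$ be the sum over the $M$ walks of $(T-\tau_j)_+/T$, a variable in $[0,1]$ with mean $a_j$. For $|\lambda|\le1$,
$$\mathbb E e^{\lambda(S-Ma_j)}\le\exp\big(Ma_j(e^\lambda-1-\lambda)\big)\le e^{Ma_j\lambda^2}.$$
Take $\lambda=\pm\epsilon/2$ and put $y=M\epsilon^2/4$. Markov's inequality for the nonnegative variable $\cosh(\lambda(S-Ma_j))-1$ gives
$$\Pr(|S-Ma_j|\ge M\epsilon)\le\frac{e^{a_jy}-1}{\cosh2y-1}\le\frac{2a_j}{e^y-1}.$$
The last step uses $e^{a_jy}-1\le a_j(e^y-1)$ and $\cosh2y-1\ge(e^y-1)^2/2$. By (1), these probabilities sum to at most $(T-1)/(e^y-1)$. This is at most $\delta$ because $e^y\ge T/\delta$. ∎

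**Proof of Lemma 3.2:** Fix $j\in J_0$, write $c=c(j)$, and imagine the trajectory continued forever. Rounds end at stopping times of the sequence of excursions, so they are i.i.d.

No excursion is cut off before step $2T$ of a round. Therefore $U$ has mean $h(q,j)$, and a round succeeds with probability $\Pr_q(\tau_j<T)\ge1/3$. By the strong Markov property, the values $W$ of successive successful rounds are i.i.d. with mean $h(j,q)$.

A round has length at most $3T$. If it is unsuccessful, this bound equals $3U$. If it is successful, its length is $U+W$ when $W<T$, and at most $U+2W$ when $W=T$. So its expected length is at most $3c$.

Let $\nu=\lceil16T\Lambda/(\theta^2c)\rceil$. Since $c\le2T$,
$$\nu\le\frac{32T\Lambda}{\theta^2c},\qquad\frac\Lambda\nu\le\frac{\theta^2c}{16T}\le\frac{\theta^2}8 .$$
We apply Fact A four times.

- *Round lengths.* Take $b=3T$ and $\sigma^2=9Tc$. The average of the first $\nu$ lengths is at most $3c+(\sqrt{9/8}\,\theta+3\theta^2/16)c\le4c$. Since $4c\nu\le B$, at least $\nu$ rounds are completed.
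- *Success indicators.* The fraction of successes among the first $\nu$ rounds is at least $1/3-\theta/2-\theta^2/8\ge1/4$.
- *The values $U$, and separately the values $W$.* Take $b=T$, $\sigma^2=Tc$ and threshold $\nu/4$. Every initial segment of at least $\nu/4$ values has an average within $(\theta/\sqrt2+\theta^2/4)c\le\theta c$ of its mean.

Together these give $|\hat c(j)-c|\le2\theta c$, except with probability $8e^{-\Lambda}$. Take a union bound over $|J_0|\le T$ nodes.

For the running time, store the end of the excursion containing each step, and the sorted visit times of each node. The rounds for $j$ can then be listed in one pass through its visits, with constant extra work per round. Each completed round contains a visit to $j$ or has length at least $T$. The total work is thus $O(B+|J_0|B/T)=O(B)$. ∎

**Proof of Lemma 3.3:** The walks take $O(\rho_0TN_m+1)$ steps. Prefix sums give the table in $O(N_m+T)$ time. Since $\rho_0\ge\theta$, the time bound follows.

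Condition on the earlier tests, and imagine all $N_m$ walks completed even if this test is abandoned. Write $h(r,q)=y\rho_0T$. We have $g(r,s)=s+\mathbb E_r\min(\tau_q,T-s)$, and the last expectation is at most $h(r,q)$.

Apply Fact A for each $s$, with $\Lambda+2\log m$ in place of $\Lambda$. Except with probability $2Te^{-\Lambda}/m^2$, all $s$ satisfy
$$|\hat g(r,s)-g(r,s)|\le\theta T\big(\sqrt y/4+1/32\big).\tag{3}$$
Taking $s=0$ and using $\theta\le\rho_0$, we get
$$\Big|\frac{\hat h(r,q)}{\rho_0T}-y\Big|\le\frac{\sqrt y}4+\frac1{32}.$$
If $r$ is near, then $\hat h(r,q)\le4\rho_0T$. This forces $y\le9$, so the right side of (3) is at most $\theta T$. If $r$ is far, then $\hat h(r,q)>4\rho_0T$, which forces $y\ge3$. Finally, $\sum_m2/m^2<4$. ∎

**Proof of Lemma 3.4:** Consider $K$ and $\Gamma$ at any stage. A walk from $u\notin K$ must visit $\Gamma$ before it reaches $q$. Let $S$ be its first time in $\Gamma$. The strong Markov property gives
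$$h(u,q)=\mathbb E_u\big[g(X_S,S)\mathbf 1_{S<T}+T\mathbf 1_{S\ge T}\big]\ \ge\ \min\Big(T,\min_{r\in\Gamma}h(r,q)\Big).\tag{4}$$
This proves the first assertion.

Now suppose $H<(\rho_0-\theta)T$. Then some $r^*$ in the final boundary has $h(r^*,q)=H$. It cannot be far, so it is near and $\hat h(r^*,q)\le\rho_0T$. The search must therefore have stopped with $|K|=k$.

Take $v\in K\setminus\{q\}$, and consider the boundary just before $v$ was moved. Each near node $r$ on it satisfies
$$h(r,q)\ge\hat h(r,q)-\theta T\ge\hat h(v,q)-\theta T\ge h(v,q)-2\theta T.$$
Each far node on it satisfies $h(r,q)\ge3\rho_0T\ge\hat h(v,q)\ge h(v,q)-\theta T$.

The node $r^*$ was outside $K$ at that time, so (4) gives $H\ge h(v,q)-2\theta T$. The required $k$ nodes are $r^*$ and those of $K\setminus\{q\}$. ∎

**Proof of Lemma 3.5:** Fix $j\in J_1$. Let $Z\in[0,T]$ be a record formed with the exact $g$ in place of $\hat g$. This replacement changes each record by at most $\theta T$. By the strong Markov property at the first visit to $j$, successive exact records are i.i.d., each distributed as the record of a walk started at $j$. Conditioning as in (4) shows that $\mathbb EZ=h(j,q)$.

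To bound the variance, stop this walk at its first visit to $\Gamma$ or at time $T$, whichever is earlier. Condition on the stopped walk. There are three cases.

- It has not reached $\Gamma$ before time $T$. Then $Z=T\ge H$.
- It reaches a near node $r$ at time $s<T$. Then $Z=g(r,s)\ge h(r,q)\ge H$.
- It reaches a far node $r$ at time $s<T$. Then $Z$ has conditional mean $g(r,s)\ge3\rho_0T\ge3H$. So the conditional mean of $|Z-H|$ is at most $g(r,s)+H\le2(g(r,s)-H)$.

In every case the conditional mean of $|Z-H|$ is at most twice that of $Z-H$. Put $x=(c(j)-L)_+$. Since $|Z-H|\le T$ and $h(j,q)-H=Ta_j+c(j)-L$, we obtain
$$\operatorname{Var}Z\le T\,\mathbb E|Z-H|\le2T\big(h(j,q)-H\big)\le2T(Ta_j+x).\tag{5}$$

The number of records is binomial with mean at least $Na_j$. By the Chernoff bound it is at least $\nu=Na_j/2$, except with probability $e^{-Na_j/8}\le e^{-\Lambda}$. Here we used $a_j\ge\theta$.

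Also $\Lambda/\nu\le\theta^2/(16a_j)$. By Fact A and (5), except with further probability $2e^{-\Lambda}$, the average exact record has error at most
$$\sqrt{\frac{(Ta_j+x)\theta^2T}{4a_j}}+\frac{\theta^2T}{16a_j}\ \le\ \frac{\theta T}2+\frac{\sqrt{x\theta T}}2+\frac{\theta T}{16}\ \le\ \theta T+\frac x2 .$$
Add the error $\theta T$ from $\hat g$, and take a union bound over $J_1$. ∎

**Proof of Theorem 3.6:** The four random stages together fail with probability at most
$$Te^{-\Lambda}\Big(1+8+4+\frac3{4\theta}\Big)\le\frac{Te^{-\Lambda}}\theta=\delta .$$
Assume that none fails. We collect the consequences.

- Nodes $j\in J_0$ have $|\hat c(j)-c(j)|\le2\theta c(j)$.
- All other candidates have
$$|\hat c(j)-c(j)|\le3\theta T+\tfrac12(c(j)-L)_+.\tag{6}$$
For near nodes outside $J_0$, the error is at most $2\theta T$.
- Every $u\notin J_0\cup\{q\}$ has $c(u)\ge T/3$, by (2).
- Every non-candidate $u\ne q$ lies outside $J$ and $K$. So $c(u)\ge L-3\theta T$, by (2) and Lemma 3.4.

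Let $y^*$ be the smaller of $R_0$ and the $k$-th smallest estimate. If there are fewer than $k$ candidates, let $y^*=R_0$. Every returned node has an estimate at most $y^*$. We claim that
$$y^*\le L+6\theta T.\tag{7}$$
In the first alternative of Lemma 3.4, $R_0\le L+\theta T$. In the second, $k$ near nodes have $c(v)\le L+2\theta T$, and each is estimated within $4\theta T$. This proves (7).

*Accuracy of the estimates.* Let $v\notin J_0$ be returned, and suppose $x=c(v)-L>0$. By (6) and (7),
$$L+x/2-3\theta T\le\hat c(v)\le L+6\theta T,$$
so $x\le18\theta T$. Whatever the sign of $x$, (6) now bounds the error by $12\theta T\le36\theta c(v)$. The bound $36\theta c(v)$ also holds in $J_0$, which proves (A1).

*Ranking.* Suppose $y\le y^*$, and that $u\ne q$ either is a non-candidate or has $\hat c(u)\ge y$. We claim that
$$y\le(1+27\theta)c(u).\tag{8}$$
If $u\in J_0$, then $y\le(1+2\theta)c(u)$. If $u$ is another candidate with $c(u)\le L$, then $y\le c(u)+3\theta T$ by (6). In all remaining cases $c(u)\ge L-3\theta T$, and (7) gives $y\le c(u)+9\theta T$. Since $T\le3c(u)$ outside $J_0$, (8) follows.

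Take $y=\hat c(v_i)$. For $u\notin\{q,v_1,\dots,v_i\}$ we get
$$c(v_i)\le\frac{1+27\theta}{1-36\theta}\,c(u)\le(1+\epsilon)c(u),$$
which is (A2).

If fewer than $k$ nodes are returned, then $y^*=R_0$, and every unlisted candidate has an estimate above $R_0$. Taking $y=R_0$ gives, for every unlisted $u\ne q$,
$$R\le(1+2\theta)R_0\le(1+2\theta)(1+27\theta)c(u)\le(1+\epsilon)c(u),$$
which is (A3).

*Running time.* The three forward stages take $O(T\Lambda/\theta^2)$ time. If $\rho_0=0$ there is no backward search, and $D=0$. Otherwise $D$ is the total in-degree of the at most $k$ nodes of $K$, so $D\le k\Delta$. There are at most $D$ tests, and Lemma 3.3 bounds their cost. Maintaining a heap for $\Gamma$ and sorting at most $T/(4\theta)+D$ candidates also fit within the stated bound, since $D>0$ implies $\rho>\theta$. ∎

**Proof of Theorem 5.1:** Both parts use the same gadget. Its parameters are $p\in(0,1/2]$, $\gamma\in[\epsilon,1/8]$, an integer $z\ge0$, and the number $A\le k\Delta$ of copies. Let $\ell=\lfloor T/4\rfloor$, and let $w$ be the least integer with $2^w\ge8\gamma^{-2}\log(2A/\delta)$. We will have $z=0$ in (a) and $z\le\log_2k$ in (b). For large $C$, the hypotheses then give
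$$z+2w+3\le T/4.\tag{9}$$

*The gadget.* A *head* $u$ has two outgoing edges. With probability $1-p$ the walk moves to an *exit* node, from which it reaches $q$ in exactly $z$ steps. With probability $p$ it moves to the root of a complete binary out-tree of depth $w$.

Each of the $2^w$ leaves starts a *ladder*. Ladder $i$ has nodes $(i,t,b)$ for $0\le t\le\ell$ and $b\in\{0,1\}$, and the $i$-th leaf is $(i,0,0)$. Hidden bits $x_{i,1},\dots,x_{i,\ell}$ determine its edges:
$$(i,t-1,b)\to(i,t,b\oplus x_{i,t}).$$
The nodes $(i,\ell,0)$ are absorbing, meaning that their only outgoing edge is a self-loop. The nodes $(i,\ell,1)$ are the leaves of a complete binary in-tree of depth $w$. Its root has one edge to $u$ and one to a new absorbing node. All edges not leaving a head have unit weight.

Let $f_u$ be the fraction of the ladders of $u$ whose bits have odd parity. A walk that enters the out-tree returns to $u$ with probability $f_u/2$, after $\ell'=\ell+2w+2$ steps in all. Otherwise it is absorbed. Therefore $h(u,q)=T-\phi(f_u)$, where
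$$\phi(f)=(1-p)\sum_{i\ge0}(pf/2)^i\,(T-z-1-i\ell')_+ .$$
By (9), $T-z-1-\ell'\ge T/2$. The terms $i=0$ and $i=1$ give
$$\phi(f)\ge\frac{3T}8,\qquad h(u,q)\le pT+z+1,\qquad\phi(f')-\phi(f)\ge\frac{p(f'-f)T}8\quad(f'\ge f).\tag{10}$$
Any other node $v$ of the gadget can reach $q$ only through $u$, and reaches $u$ with probability at most $1/2$. Hence
$$T-h(v,q)\le\phi(f_u)/2.\tag{11}$$

*Random inputs.* Give each head a parameter in $[0,1]$. Draw the parities of its ladders independently as Bernoulli variables with that parameter. Then draw the bits of each ladder uniformly subject to their parity. By Hoeffding's inequality, except with probability $2A\exp(-2^w\gamma^2/8)\le\delta$, every $f_u$ is at distance less than $\gamma/4$ from its parameter.

Let $Q$ and $Q'$ be two such laws that differ only at one head $u$, whose parameter is $1/2$ under $Q$ and $1/2+2\gamma$ under $Q'$. Suppose an algorithm distinguishes them with error at most $2\delta$ under each. Let $N_u$ count the ladders of $u$ all of whose bits it reads. We claim that
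$$\mathbb E_QN_u\ge\frac{\log(1/\delta)}{44\gamma^2}.\tag{12}$$

A probe reveals at most two hidden bits, so we may view the algorithm as reading bits one at a time. Given the past, a new bit is fair under both laws unless it is the last unread bit of its ladder. In that case it reveals the parity, which is independent of the past. By the chain rule, the relative entropy of the transcript under $Q$ with respect to $Q'$ is
$$\mathrm{KL}=-\tfrac12\log(1-16\gamma^2)\,\mathbb E_QN_u\le11\gamma^2\,\mathbb E_QN_u .$$
The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $\mathrm{KL}\ge\log(1/(8\delta))\ge\frac14\log(1/\delta)$, which proves (12). The algorithm makes at least $\frac\ell2\sum_uN_u$ probes.

*Part (a).* Use one head $u$ with exit $q$, so that $z=0$. The only edge leaving $q$ goes to $u$. Take $p=\min(R,T)/(8T)$ and $\gamma=64\epsilon$. Then $pT\ge2$, and (10) gives
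$$c(u)=1+T-\phi(f_u)\le2pT=\min(R,T)/4 .$$
By (11), every other node $v\ne q$ has $c(v)\ge T/2$. So (A2) and (A3) force $v_1=u$, and (A1) gives an estimate of $c(u)$ within $2\epsilon pT$.

By (10), the values of $c(u)$ at $f_u=1/2+\gamma/4$ and at $f_u=1/2+7\gamma/4$ differ by at least $12\epsilon pT$. Comparing the estimate with their midpoint distinguishes the parameters $1/2$ and $1/2+2\gamma$, with error at most $2\delta$ under each. By (12), the expected number of probes under $Q$ is $\Omega(T\epsilon^{-2}\log(1/\delta))$. Some fixed graph attains at least this average.

*Part (b).* Let $z$ be the largest integer with $2^{z+1}-1\le k$, so that $k\le2^{z+2}-2$. The *core* is a complete binary in-tree of depth $z$ with root $q$, and $q$ is absorbing. Make each core leaf the exit of $\Delta-1$ heads. There are
$$A=2^z(\Delta-1)\ge\max(2,k\Delta/6)$$
heads, and the degree bounds hold. Take $p=\rho/2$ and $\gamma=32\epsilon/p$. When $R=2T$ we have $p=1/2$, so the graph is unweighted.

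Since $q$ is absorbing, $c(v)=T+h(v,q)$ for all $v\ne q$. The heads and the core nodes other than $q$ number at least $2^{z+2}-2\ge k$. By (10) and the hypothesis on $\rho$, each of them has
$$c(v)\le T+pT+z+1\le T+\tfrac34\rho T<R/(1+\epsilon).$$
So (A3) forces a list of $k$ nodes. The core has fewer than $k$ nodes other than $q$, so the list contains a node outside the core.

Suppose a head $u^*$ has $f_{u^*}>f_u+\gamma/2$ for every other head $u$. By (10), each other head has commute time greater than $c(u^*)+p\gamma T/16=c(u^*)+2\epsilon T$. By (10) and (11), each remaining node outside the core has commute time at least $c(u^*)+3T/16$, which also exceeds $c(u^*)+2\epsilon T$. Since $c(u^*)\le2T$, (A2) forces the first listed node outside the core to be $u^*$.

Number the heads $1,\dots,A$. Under $Q_1$, head $1$ has parameter $1/2+\gamma$ and the others have $1/2$. For $u\ge2$, obtain $Q_u$ from $Q_1$ by raising the parameter of head $u$ to $1/2+2\gamma$. Under each $Q_u$, including $Q_1$, the first listed node outside the core is head $u$ with probability at least $1-2\delta$.

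The algorithm therefore distinguishes $Q_1$ from every $Q_u$ with $u\ge2$. Summing (12) over these heads, its expected number of probes under $Q_1$ is at least
$$\frac\ell2\,(A-1)\,\frac{\log(1/\delta)}{44\gamma^2}=\Omega\Big(\frac{\rho^2k\Delta T}{\epsilon^2}\log\frac1\delta\Big).$$
Again some fixed graph attains at least this average. ∎
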